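# When Do Labels Matter in Adaptive In-Context Prompt Design?

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot examples for a prompt can be chosen to minimize the predictive variance at the test queries. In a Gaussian linear model this variance does not depend on the labels, so the prompt can be designed before any label is collected. We ask which other models have this property, and answer the question for Bayesian predictors with additive noise, without smoothness assumptions. With scalar labels, the model must split into independent blocks: one Gaussian process with Gaussian noise, and one-parameter blocks with log-gamma or exponential noise. In every other model, there is a prompt design problem in which reading the labels strictly helps. With vector labels, constraining only the trace of the covariance forces the noise to have independent Gaussian, log-gamma, or exponential coordinates in some basis. With finitely many classes, the uncertainty depends on the labels unless one label reveals the whole label distribution of its example.

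## 1 Introduction

Large language models (LLMs) can be adapted to a task by placing labeled examples in the prompt. Labels are costly and prompts are short, so the examples should be chosen with care. Mukherjee et al. (2024) choose them to minimize the largest predictive variance over a test set, and give two algorithms. The first, GO, is a greedy G-optimal design that never reads the collected labels. The second, SAL, conditions on these labels and simulates the effect of each candidate example. The two coincide in Gaussian linear models, up to simulation error, because the posterior variance there is a function of the features alone.

Mukherjee et al. attribute this label independence to linear models, and introduce SAL to handle non-linear ones. We ask where the boundary lies: *in exactly which models can examples be selected without looking at their labels?* In such models, simulation is unnecessary and all labels can be requested in one batch.

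The boundary is not linearity. Labels matter in a linear model with Laplace noise, for every prior with a density. They do not matter in certain models with Gumbel noise, although the posterior mean there is non-linear. The difficulty in finding all such models is that only one number per history is constrained. Nothing is known about the posterior mean or the shape of the predictive distribution.

Our contributions are the following.

**(1)** We relate selection to variance. The decisions of SAL, or of the optimal policy, can always ignore the labels if and only if the predictive variance does (Theorem 2).

**(2)** We find all noise laws that allow this, in every label dimension (Theorem 3). They are the affine images of products of Gaussian, log-gamma, and exponential laws. The noise density need not be continuous or positive.

**(3)** For scalar labels, we find all such models, including the prior and the dependence between examples (Theorem 4). This yields a converse to the equivalence of GO and SAL (Corollary 5).

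**(4)** We show that class labels always affect the uncertainty, outside one degenerate case (Theorem 6).

Section 2 defines the problem. Section 3 recalls the algorithms and describes the models on our list. Section 4 states the results and Section 5 concludes. Related work is in Appendix A and the proofs are in Appendix B.

## 2 Setting

Let $\mathcal X$ be any set of feature vectors, from which both training and test examples are taken. A training set may contain several examples with the same features. The label of $x$ is
$$Y=f(x)+\varepsilon\in\mathbb R^{d_y},$$
where $f(x)=f(x,\theta_*)$ is random through a prior on $\theta_*$. The noise is independent of $f$ and across examples, and its law may depend on $x$. Its mean plays no role, so we do not center it. Both $f(x)$ and the noise have finite second moments, and $\sigma_x^2$ is the trace of the noise covariance. As in the analysis of Mukherjee et al., the predictor samples from the exact posterior predictive distribution.

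Except in Theorem 6, we assume the following for every $x$.

* **(A1)** The noise has a square-integrable density $p_x$. Any bounded density qualifies.
* **(A2)** The support of $f(x)$ has non-empty interior.

A *design* is a finite sequence $D=(x_1,\dots,x_n)$. Its *history* $H_D$ consists of these examples and their labels. The uncertainty at a test example $x_*$ is
$$U(x_*\mid H_D)=\operatorname{tr}\operatorname{cov}[f(x_*)\mid H_D]=\operatorname{tr}\operatorname{cov}[Y_*\mid x_*,H_D]-\sigma_{x_*}^2 .$$
Given test examples $x_{*,1},\dots,x_{*,K}$, the objective is $\max_k\{U(x_{*,k}\mid H)+\sigma^2_{x_{*,k}}\}$, evaluated at the final history $H$.

**Definition 1.** A model is *label-free* if $U(x_*\mid H_D)$ is almost surely constant for every design $D$ and every $x_*\in\mathcal X$.

Adaptive selection does not change the posterior given a history. In a label-free model, a fixed prompt is therefore optimal among all adaptive policies, for every finite training set, test set, and budget.

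## 3 Algorithms

### 3.1 GO and SAL

Both algorithms add one example per round. GO computes the uncertainty as
$$x_*^\top\Big(\Sigma_0^{-1}+\sigma^{-2}\sum_{\ell}x_\ell x_\ell^\top\Big)^{-1}x_* \tag{1}$$
and adds the candidate that minimizes its maximum over the test set. SAL simulates a label $Y$ for a candidate $x$, and then measures the disagreement between two predictions at each test example. We study its limit of infinitely many simulations. Up to a factor of two, the score that it minimizes is then
$$\max_k\Big\{\mathbb E\big[U(x_{*,k}\mid H,(x,Y))\,\big|\,H\big]+\sigma^2_{x_{*,k}}\Big\}. \tag{2}$$

### 3.2 Models That Need No Simulation

In the following three kinds of block, (2) has a closed form that does not involve labels. Here $a_x\in\mathbb R$, $c_x\neq0$, and $\alpha_x,\beta>0$. Constants may be added to the noise.

**Gaussian block.** The function $f$ is a Gaussian process and the noise is Gaussian. The uncertainty is the usual kernel form of (1).

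**Log-gamma block.** All examples share one variable $G\sim\mathrm{Gamma}(\beta,1)$, and $f(x)=a_x+c_x\log G$. The noise is $-c_x\log G'$ with $G'\sim\mathrm{Gamma}(\alpha_x,1)$. The posterior of $G$ is gamma with shape $\beta+\sum_\ell\alpha_{x_\ell}$. The labels affect only its rate, which shifts $\log G$. With $\psi_1$ the trigamma function,
$$U(x_*\mid H_D)=c_{x_*}^2\,\psi_1\Big(\beta+\sum_\ell\alpha_{x_\ell}\Big).$$

**Exponential block.** All examples share one variable $W\sim\mathrm{Exp}(1)$, and $f(x)=a_x-c_xW$. The noise is $c_xW'$, where $W'$ is exponential with rate $\alpha_x$. The posterior of $W$ is a shifted exponential law with rate $1+\sum_\ell\alpha_{x_\ell}$. The labels affect only the shift, so
$$U(x_*\mid H_D)=c_{x_*}^2\Big(1+\sum_\ell\alpha_{x_\ell}\Big)^{-2}.$$

A union of independent blocks is also label-free, since each posterior uses only the labels in its own block.

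## 4 Analysis

We first reduce the question about selection to Definition 1. We then determine the noise, and finally the whole model.

### 4.1 Analysis of Example Selection

Take scalar labels. A *two-candidate problem* is specified by a design $D$, an example $x_*$, and a number $u>0$. We add a new example $z$, independent of the model, with $f(z)\sim\mathcal N(0,u)$ and Gaussian noise of variance $\sigma_{x_*}^2$. The test set is $\{x_*,z\}$. The prompt already contains $H_D$, and its last slot can be filled with a copy of $x_*$ or of $z$.

**Theorem 2.** *The following are equivalent.*

1. *The model is label-free.*
2. *In every two-candidate problem, one fixed candidate almost surely minimizes the score (2).*
3. *In every two-candidate problem, one fixed candidate attains the smallest expected objective among all rules that may depend on $H_D$.*

The proof is in Appendix B.2. For the third condition, we assign to each history the value of $u$ at which the two candidates tie. We show that if these values never depend on the labels, they must equal the variances.

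### 4.2 Analysis of the Noise

We now fix one example $x$ and allow any $d_y\ge1$. Let $U_n$ be its uncertainty after $n$ labels at $x$. A *log-gamma* variable is the logarithm of a gamma variable.

**Theorem 3.** *For a noise law satisfying (A1), the following are equivalent.*

1. *For some prior satisfying (A2), $U_n$ is almost surely constant for every $n$.*
2. *For some prior satisfying (A2), $U_n$ is almost surely constant for infinitely many $n$.*
3. *The noise is an invertible affine image of a vector with independent coordinates, each Gaussian, log-gamma, or exponential.*

Thus with Laplace, logistic, or uniform noise, $U_n$ depends on the labels for all but finitely many $n$, whatever the prior. The same holds for all non-Gaussian elliptical noise satisfying our assumptions.

The proof is in Appendix B.3. Let $\delta$ be the difference of two independent copies of $f(x)$. A constant $U_n$ fixes the mean of $|\delta|^2$ under a linear space of weights. These spaces multiply as $n$ increases. If a weight vanished at $\delta=0$ but not everywhere, its high powers would keep $|\delta|$ away from zero, contradicting $U_n\to0$. This forces the geometric mean of two nearby translates of the noise density to be proportional to a third translate. We solve that equation among all measurable densities.

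### 4.3 Analysis of the Model

**Theorem 4.** *A model with scalar labels is label-free if and only if $\mathcal X$ can be partitioned into mutually independent blocks, of which at most one is Gaussian and all others are log-gamma or exponential.*

The proof is in Appendix B.4. It continues the number of labels analytically from integers to real values. This turns a statement about variances into one about Laplace transforms.

Assumption (A2) cannot be dropped. If $-f(x)$ is geometric and the noise is exponential, every posterior is a shifted geometric law whose ratio depends only on $n$.

Within a non-Gaussian block all correlations are $\pm1$, and across blocks they are $0$. Theorems 2 and 4 therefore give the following.

**Corollary 5.** *Suppose that the labels are scalar, all examples have the same noise law, and $0<|\operatorname{corr}(f(x),f(x'))|<1$ for some pair $x,x'$. Then exactly one of the following holds.*

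* *The function $f$ is a Gaussian process and the noise is Gaussian. Then (2) is, up to an additive constant, the score of GO for the covariance kernel of $f$.*
* *In some two-candidate problem, SAL chooses each candidate with positive probability. In some two-candidate problem, an adaptive choice is strictly better than both fixed choices.*

### 4.4 Analysis of Class Labels

Class labels do not have additive noise, so we treat them separately. Let repeated labels of one example be i.i.d. given a random probability vector $P$ on finitely many classes. By de Finetti's theorem, this covers every exchangeable label sequence. Under one-hot encoding, the trace of the predictive covariance after $n$ labels is $1-|\mathbb E[P\mid H_n]|^2$.

**Theorem 6.** *This quantity is almost surely constant for every $n\ge1$ if and only if the vectors in the support of $P$ have equal Euclidean norms and pairwise disjoint supports.*

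In that case the first label identifies $P$. The proof is in Appendix B.5.

## 5 Conclusions

We determined when variance-based prompt design can ignore the labels. Besides Gaussian processes, there are exactly two kinds of scalar model with this property, and neither allows partial correlation between examples. Our results concern exact Bayesian predictors and use histories of unbounded length. They do not bound the size of the gain from adaptivity, or the prompt length at which it first appears. For vector labels we classified the noise laws, and the classification of the priors remains open.

## A Related Work

**Design without labels.** Label independence in Gaussian models is classical (Chaloner and Verdinelli, 1995; Krause et al., 2008). Mussmann (2026) analyzes greedy selection in that setting, and Jarl et al. (2026) treat the same property as a defect to correct. Whittle and Lane (1967) give exponential-family problems in which Bayes sequential estimation uses a fixed sample size. The calculations in Section 3.2 are standard conjugate updates of this kind. Our contribution is that the list is complete.

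**Characterizations by posterior moments.** A linear posterior mean characterizes conjugate priors in a given exponential family (Diaconis and Ylvisaker, 1979). A linear posterior median characterizes Gaussian priors under Gaussian noise (Barnes et al., 2023). Linear regression together with constant conditional variance underlies several characterizations of normality (Kagan et al., 1973). We assume neither a noise family nor linear regression. Once the noise is known to be Gaussian, our argument is the standard use of the identity of Hatsell and Nolte (1971).

**Location families.** The closest results are those of Dynkin (1951) and Ferguson (1962). A scalar location family that is a one-parameter exponential family is normal or log-gamma, and the exponential law is a non-regular limit. Statistical curvature governs the fluctuations of the observed information (Efron, 1975; Efron and Hinkley, 1978), which suggests the smooth scalar case of Theorem 3. That route needs smooth densities and does not cover exponential noise. We assume no sufficient statistic and use no posterior expansion.

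**Borrowed tools.** The index in Appendix B.2 adapts the reservation value of Weitzman (1979). Lemma 8 ends with the known recovery of a density, up to translation, from its higher-order correlations (Adler and Konheim, 1962). Step 2 of Lemma 9 follows the characterization of simplices by intersections of translates (Rogers and Shephard, 1957; Kendall, 1962).

## B Proofs

We use the following classical results.

* *Tietze–Nakajima.* A closed, connected, locally convex subset of $\mathbb R^d$ is convex.
* *Yudin.* A closed pointed convex cone with interior in $\mathbb R^r$ that induces a lattice order is a linear image of $\mathbb R_+^r$.
* *Invariance of domain.* A continuous injection from an open subset of $\mathbb R^d$ to $\mathbb R^d$ has open image.
* *Blaschke.* A bounded holomorphic function on the right half-plane that vanishes at all positive integers is zero.
* *Cramér.* If a sum of independent variables is Gaussian, each is Gaussian or constant.
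* *Darmois–Skitovich.* Let $\xi_1,\xi_2$ be independent. If $a_1\xi_1+a_2\xi_2$ and $b_1\xi_1+b_2\xi_2$ are independent and $a_1b_1\ne0$, then $\xi_1$ is Gaussian or constant.

### B.1 Properties of the Uncertainty

**Lemma 7.** *Let $f'$ be an independent copy of $f$, and let $L_y(f)=\prod_\ell p_{x_\ell}(y_\ell-f(x_\ell))$.*

*(a) $U(x_*\mid H_D)=s$ almost surely if and only if, for Lebesgue-almost every $y$,*
$$\mathbb E\big[(|f(x_*)-f'(x_*)|^2-2s)\,L_y(f)L_y(f')\big]=0. \tag{3}$$

*(b) If $D$ contains $n$ copies of $x_*$, then $\mathbb E\,U(x_*\mid H_D)\le\sigma_{x_*}^2/n$.*

*(c) If a model on finitely many examples is label-free, so is almost every posterior.*

*Proof.* The labels have density $\mathbb EL_y(f)$, and the left side of (3) equals $2(\mathbb EL_y(f))^2(U-s)$. This proves (a). For (b), compare the posterior mean with the bias-corrected average of the $n$ labels. For (c), apply Fubini's theorem to each of the countably many extensions of the design. ∎

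### B.2 Proof of Theorem 2

Condition 1 clearly implies the others. For the converses, fix $D$ and $x_*$, and write $\sigma^2=\sigma_{x_*}^2$. Let $\mathcal F_j$ be generated by $H_D$ and $j$ further labels at $x_*$, and let $U_j$ be the corresponding uncertainty. Comparison with the best linear update gives
$$\mathbb E[U_{j+1}\mid\mathcal F_j]\le\frac{\sigma^2U_j}{\sigma^2+U_j}<U_j\quad\text{when }U_j>0. \tag{4}$$
A label at $z$ reduces its uncertainty from $u$ to a constant $u'<u$. We drop the common term $\sigma^2$ from all objectives.

**2 ⇒ 1.** The scores of $x_*$ and $z$ are $\max(\mathbb E[U_1\mid\mathcal F_0],u)$ and $\max(U_0,u')$. By (4), $x_*$ wins strictly when $U_0>u$, and $z$ wins strictly when $U_0<u$. If $U_0$ is not constant, both events have positive probability for some $u>0$.

**3 ⇒ 1.** Let $\varphi_j(u)=\mathbb E[\max(U_{j+1},u)\mid\mathcal F_j]$, which is convex and non-decreasing in $u$. If $U_j>0$, then $\varphi_j(0)<U_j\le\varphi_j(U_j)$. So there is a unique $I_j\in(0,U_j]$ with $\varphi_j(I_j)=U_j$. If $U_j=0$, set $I_j=0$. In both cases $\varphi_j(u)-U_j$ has the sign of $u-I_j$.

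Consider the two-candidate problem whose design is $D$ followed by $j$ copies of $x_*$. The conditional expected objectives are $\varphi_j(u)$ for $x_*$ and $\max(U_j,u')$ for $z$. Thus $x_*$ is strictly better when $I_j>u$. Since $\varphi_j(u)\ge u>u'$, the candidate $z$ is strictly better when $I_j<u$. Condition 3 therefore makes every $I_j$ constant.

We claim that $I_{j+1}\le I_j$. If $I_j>0$, then $\varphi_j(I_j)>\varphi_j(0)$, so $U_{j+1}<I_j$ with positive probability. The claim follows because $I_{j+1}\le U_{j+1}$ almost surely. If $I_j=0$, then $U_j=U_{j+1}=I_{j+1}=0$.

Hence $U_{j+1}-I_{j+1}\ge(U_{j+1}-I_j)_+$. The conditional mean of the right side is $\varphi_j(I_j)-I_j=U_j-I_j$. Iterating and using Lemma 7(b),
$$0\le\mathbb E[U_0-I_0]\le\mathbb E[U_j-I_j]\le\sigma^2/j\to0 .$$
Since $U_0\ge I_0$, we conclude that $U_0=I_0$ is constant. ∎

### B.3 Proof of Theorem 3

Write $d=d_y$, $p=p_x$, and $p_a=p(\cdot-a)$ for $a\in\mathbb R^d$. Identities between densities, and between the sets where they are positive, hold up to null sets.

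The implication 1 ⇒ 2 is trivial. For 3 ⇒ 1, work in the coordinates where the noise is a product, and give each coordinate an independent prior from Section 3.2. The posterior covariance matrix then does not depend on the labels. The implication 2 ⇒ 3 follows from the next two lemmas.

**Lemma 8.** *Under condition 2, there are a ball $B$ around $0$ and a continuous map $\kappa:B\to\mathbb R^d$ with $\kappa(0)=0$ such that*
$$p\,p_\delta=c(\delta)\,p_{\kappa(\delta)}^2,\qquad c(\delta)>0,\qquad\delta\in B. \tag{5}$$

*Proof.* Define
$$A(\delta,\omega)=\int e^{i\omega\cdot y}p(y)p(y-\delta)\,dy,\qquad A(\delta)=A(\delta,0).$$
By (A1), these functions are bounded and continuous. Suppose that $U_n=s_n$ almost surely, and let $\delta=f(x)-f'(x)$. Take the Fourier transform of (3) at frequencies with $\omega_1+\dots+\omega_n=0$. The phases $e^{i\omega_\ell\cdot f'(x)}$ cancel, and we get
$$\mathbb E\big[(|\delta|^2-2s_n)\,G(\delta)\big]=0 \tag{6}$$
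for $G=\prod_{\ell\le n}A(\cdot,\omega_\ell)$. For every $k$, let $\mathcal W_k$ be the complex span of such products of $k$ factors whose frequencies sum to zero. Then (6) holds for all $G\in\mathcal W_n$. These spaces are closed under conjugation, $\mathcal W_k\mathcal W_l\subseteq\mathcal W_{k+l}$, and $A\in\mathcal W_1$.

Fix $\omega_1,\dots,\omega_k$ with sum zero, and set
$$\Phi(\delta)=\prod_{\ell\le k}A(\delta,\omega_\ell)-\Big(\frac{A(\delta)}{A(0)}\Big)^k\prod_{\ell\le k}A(0,\omega_\ell).$$
Then $\Phi\in\mathcal W_k$, $\Phi(0)=0$, and $|\Phi|\le2A^k$.

Suppose that $\Phi(\delta_0)\neq0$ at a point $\delta_0$ in the support of $\delta$. Choose $a>0$ and a neighborhood of $\delta_0$ on which $|\Phi|\ge2a$. On it, $A$ is bounded away from zero. Choose $\rho>0$ such that $|\Phi|\le a$ when $|\delta|\le\rho$. Write $n=2kj+l$ with $0\le l<2k$, and take
$$G=|\Phi|^{2j}A^{l}\in\mathcal W_n .$$
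This weight is non-negative, and $\mathbb E[G;|\delta|\le\rho]/\mathbb E[G]=O(4^{-j})$. By (6), $2s_n\ge\rho^2(1-O(4^{-j}))$ for infinitely many $n$. This contradicts Lemma 7(b).

So every such $\Phi$ vanishes on the support of $\delta$. By (A2), that support contains a ball $B$ around $0$, which we shrink so that $A>0$ on it. Fix $\delta\in B$, and let $\phi_\delta=A(\delta,\cdot)/A(\delta)$ be the characteristic function of the normalized density $pp_\delta$. We have shown that
$$\prod_{\ell\le k}\phi_\delta(\omega_\ell)=\prod_{\ell\le k}\phi_0(\omega_\ell)\quad\text{whenever }\sum_\ell\omega_\ell=0 .$$
The cases $k=2,3$ show that, near the origin, $\phi_\delta/\phi_0$ has modulus one and is multiplicative. Being continuous, it equals $e^{i\kappa\cdot\omega}$ there for some $\kappa=\kappa(\delta)$.

For arbitrary $\omega$, take $\omega_1=\omega$ and $\omega_2=\dots=\omega_k=-\omega/(k-1)$ with $k$ large. This gives $\phi_\delta(\omega)=e^{i\kappa\cdot\omega}\phi_0(\omega)$, which is (5). Finally, $pp_\delta$ is continuous in $L^1$ as a function of $\delta$, so $\kappa$ is continuous. ∎

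**Lemma 9.** *Let a density $p$ satisfy the conclusion of Lemma 8. After an invertible affine change of variables, $p$ is a product of Gaussian, log-gamma, and exponential densities.*

*Proof.* Let $S=\{p>0\}$, $S_a=S+a$, and $a\circ b=a+\kappa(b-a)$. For nearby $a,b$, equation (5) gives
$$\sqrt{p_ap_b}\propto p_{a\circ b},\qquad S_a\cap S_b=S_{a\circ b}. \tag{7}$$

*Step 1: the support is convex.* The set $M=\{a:S_a\subseteq S\}$ is a closed additive semigroup. We first show that
$$b\text{ small and }2b\in M\ \Longrightarrow\ b\in M. \tag{8}$$
Let $e=0\circ(-b)$, so that $S_e=S\cap S_{-b}$. Since $S\subseteq S_{-2b}$,
$$S_{2e}=S_e\cap S_{e-b}=S\cap S_{-b}\cap S_{-2b}=S_e .$$
Translating by $-e$ gives $S_e=S$. Hence $S\subseteq S_{-b}$, which proves (8).

By (8) and closedness, $M$ contains the ray through each of its small elements. Every small $\delta$ is the difference of the small elements $\kappa(\delta)$ and $\kappa(\delta)-\delta$ of $M$. So $M$ contains a convex cone $C$ with non-empty interior.

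Let $F$ be the closed support of $p$. Let $O$ be the open set of points near which $S$ has full measure. By Fubini's theorem, $y+\operatorname{int}C\subseteq O$ for almost every $y\in S$. These points are dense in $F$, so $F+\operatorname{int}C\subseteq O$. It follows that $F=\overline O$, and that $F$ is connected, since any two translates of $C$ meet. Also, $F\setminus O$ meets each line in a direction from $\operatorname{int}C$ at most once. Thus $S=F$ up to a null set.

For small $a$, let $b=(-a)\circ a$. Then $S_{2b}=S_{-2a}\cap S\cap S_{2a}\subseteq S$, so $b\in M$ by (8). This means that $S_{-a}\cap S_a\subseteq S$. Hence $O$, and then $F$, contains the midpoint of any two of its points within a fixed distance. By the Tietze–Nakajima theorem, $F$ is convex, and $M$ is its recession cone.

*Step 2: the support is a subspace times an orthant.* For small $\delta$, we now have $F\cap(F+\delta)=F+\kappa(\delta)$ exactly. Pass to the quotient by the subspace $M\cap(-M)$, so that $M$ is pointed. Take a linear functional that is positive on $M\setminus\{0\}$. Its sublevel sets in $F$ are compact, so it has a minimizer $y_0\in F$.

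Take $y\in F$ near $y_0$ and put $\delta=y-y_0$. Then $y\in F\cap(F+\delta)$, so $z=y-\kappa(\delta)\in F$. Both $y-z$ and $y_0-z$ lie in $M$. Minimality forces $z=y_0$, and so $y\in y_0+M$. By convexity, $F=y_0+M$.

By scaling, $M\cap(M+\delta)$ is a translate of $M$ for every $\delta$. Thus $M$ induces a lattice order. By Yudin's theorem, we may choose affine coordinates $y=(y',y'')$ in the original space such that $S=\mathbb R^{d-r}\times\mathbb R_+^r$.

*Step 3: the one-sided coordinates are exponential.* Fix a small $a$ and let $g_t=p^{1-t}p_a^t$, with $g_0=p$ and $g_1=p_a$. Each $g_t$ lies between $p$ and $p_a$, so $\|g_t-p\|_1\le\|p_a-p\|_1$. A translate $p_\eta$ is close to $p$ in $L^1$ only when $\eta$ is small. We can therefore apply (7) repeatedly, and obtain $g_t\propto p_{\eta_t}$ for all dyadic $t$, with uniformly small $\eta_t$. Letting $t\downarrow0$ along a subsequence gives
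$$p\,\mathbf 1_{S_a}\propto p_{\eta(a)},\qquad\eta(a)\to0\text{ as }a\to0. \tag{9}$$

Let $\mathcal N$ be the set of $\eta\in\mathbb R^{d-r}\times\mathbb R_+^r$ such that $p(y+\eta)=c_\eta\,p(y)$ on $S$ for some $c_\eta>0$. It is a semigroup, and $c_\eta=\int_{S_\eta}p$ is multiplicative on it. By (9), its projection to the last $r$ coordinates contains all small points of $\mathbb R_+^r$, and hence all points. This projection is injective, because $\eta''$ determines $p\mathbf 1_{S_\eta}\propto p_\eta$.

So $\eta'$ and $\log c_\eta$ are additive functions of $\eta''$. They are continuous at $0$, and hence linear. After a shear, $\eta'=0$ and $c_\eta=e^{-\beta\cdot\eta''}$. Therefore
$$p(y)\propto\bar p(y')\,e^{-\beta\cdot y''}\mathbf 1\{y''\ge0\},$$
where all $\beta_i>0$ by integrability. Taking $\delta=(\delta',0)$ shows that the density $\bar p$ also satisfies (5). It remains to treat a density that is positive almost everywhere.

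*Step 4: the function $V=-\log p$ is locally integrable.* Write $V_a=V(\cdot-a)$ and $\kappa=\kappa(\delta)$. Since $|\log u-\log v|\sqrt{uv}\le|u-v|$, equation (5) gives
$$\int|V_\delta-V|\,p_\kappa\le\frac2{\sqrt{c(\delta)}},\qquad V_\delta-V_\kappa=\tfrac12(V_\delta-V)-\tfrac12\log c(\delta).$$
Moreover, $\sqrt{c(\delta)}=\int\sqrt{pp_\delta}\to1$ as $\delta\to0$. So $\int|V_h-V|\,p$ is uniformly bounded for $h=\delta-\kappa(\delta)$ and small $\delta$.

The map $\delta\mapsto h$ is continuous. It is injective, because $p_{-\kappa}\,p_h\propto p^2$ determines $\kappa$ from $h$. By invariance of domain, its image contains a ball around $0$. Integrate the bound over $h$ in that ball. By Fubini's theorem, $V$ is integrable on a ball of fixed radius around almost every point.

*Step 5: a differential equation.* For $v\ne0$ and small $t$, (7) reads
$$\tfrac12(V_{tv}+V_{-tv})=V_{\eta_t}+w_t,\qquad w_t=-\log\int\sqrt{p_{tv}p_{-tv}},$$
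with $\eta_t\to0$. Against any fixed test function, Taylor expansion gives
$$\tfrac{t^2}2\partial_v^2V+o(t^2)=-\eta_t\cdot\nabla V+w_t+O(|\eta_t|^2).$$
The distributions $1,\partial_1V,\dots,\partial_dV$ are linearly independent. Otherwise $V$ would be affine along some direction, and $p$ would not be integrable. Testing against a dual family of test functions shows first that $\eta_t=O(t^2)$, and then that $\eta_t/t^2$ and $w_t/t^2$ converge. By polarization, there are constants $g_{ij},\Gamma_{ijk}$ with
$$\partial_i\partial_jV=g_{ij}+\sum_k\Gamma_{ijk}\,\partial_kV,\qquad v^\top gv=\lim_{t\to0}2w_t/t^2. \tag{10}$$
This system makes $V$ smooth, by bootstrapping in local Sobolev spaces. The matrix $g$ is positive definite, because for every $\omega$,
$$w_t\ge\tfrac18\|p_{tv}-p_{-tv}\|_1^2\ge\tfrac12\sin^2(t\,\omega\cdot v)\,|\hat p(\omega)|^2 .$$

Change coordinates so that $g=I$. Differentiating (10) gives
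$$\partial_l\partial_i\partial_jV=\Gamma_{ijl}+\sum_{k,n}\Gamma_{ijk}\Gamma_{lkn}\,\partial_nV .$$
The left side is symmetric in $i,j,l$. By linear independence, $\Gamma$ is fully symmetric and the matrices $(\Gamma_{ijk})_{jk}$ commute. Choose an orthonormal basis that diagonalizes all of them. In this basis $\Gamma_{ijk}=0$ unless $j=k$, and so, by symmetry, unless $i=j=k$.

Thus $V$ is a sum of functions of one coordinate, each solving $h''=1+\gamma h'$ for some constant $\gamma$. If $\gamma=0$, the coordinate is Gaussian. Otherwise $h(y)=be^{\gamma y}-y/\gamma+\text{const}$, with $b>0$ by integrability. Then $be^{\gamma y}$ is gamma distributed with shape $\gamma^{-2}$. ∎

### B.4 Proof of Theorem 4

Sufficiency was shown in Section 3.2. Suppose that the model is label-free. By Theorem 3, we may rescale and shift the label of each example so that its noise density $p$ is one of the following. In the table, $\delta=\theta-\theta'$.

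| Noise | $p(y-\theta)\propto$ | $r$ | $w$ |
|---|---|---|---|
| Gaussian | $e^{-(y-\theta)^2/2}$ | $(\theta+\theta')/2$ | $\delta^2/4$ |
| Log-gamma | $\exp(\alpha(\theta-y)-e^{\theta-y})$ | $\log\frac{e^\theta+e^{\theta'}}2$ | $2\alpha\log\cosh\frac\delta2$ |
| Exponential (set $\alpha=1$) | $e^{\theta-y}\mathbf 1\{\theta\le y\}$ | $\max(\theta,\theta')$ | $\lvert\delta\rvert$ |

Direct calculation gives three facts.

* **(F1)** As a function of $\theta$, $\prod_{\ell\le n}p(y_\ell-\theta)\propto p(\bar y-\theta)^n$. Here $\bar y$ is $\frac1n\sum y_\ell$, $-\log\frac1n\sum e^{-y_\ell}$, or $\min y_\ell$, respectively. Each of these maps pulls sets of positive measure back to sets of positive measure.
* **(F2)** $p(y-\theta)\,p(y-\theta')=e^{-w}p(y-r)^2$, with $w\ge0$.
* **(F3)** For $t>0$, the function $p^t$ is bounded and integrable, and its Fourier transform has no real zeros.

For the two non-Gaussian types we also write
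$$p(y-\theta)^t\propto e^{\alpha t\theta}\chi_b(\theta). \tag{11}$$
Here $\chi_b(\theta)=\exp(-be^\theta)$ with $b=te^{-y}$, or $\chi_b(\theta)=\mathbf 1\{\theta\le b\}$ with $b=y$.

In the next three lemmas, $\pi$ is the law of $(\theta_1,\dots,\theta_k)=(f(x_1),\dots,f(x_k))$ in a label-free model whose noise densities $p_1,\dots,p_k$ are from the table.

**Lemma 10.** *For $t\in(0,\infty)^k$ and $y\in\mathbb R^k$, let $\pi_{t,y}\propto\prod_jp_j(y_j-\theta_j)^{t_j}\,\pi$, whenever this measure is non-zero. The variance of each $\theta_i$ under $\pi_{t,y}$ does not depend on $y$.*

*Proof.* Let $\theta'$ be an independent copy of $\theta$, and define $\delta,r,w$ coordinatewise. For a vector $n$ of positive integers, let $s(n)$ be the uncertainty of $\theta_i$ after $n_j$ labels at each $x_j$. By (3), (F1), and (F2),
$$\mathbb E\Big[(\delta_i^2-2s(n))\,e^{-n\cdot w}\prod_jp_j(y_j-r_j)^{2n_j}\Big]=0$$
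for almost every $y$. The left side is the convolution of a finite signed measure in $r$ with a function whose Fourier transform has no zeros. So the signed measure is zero.

For bounded measurable $\varphi$, define
$$N_\varphi(t)=\mathbb E[\delta_i^2e^{-t\cdot w}\varphi(r)],\qquad Z_\varphi(t)=\mathbb E[e^{-t\cdot w}\varphi(r)].$$
We have shown that $N_\varphi(n)=2s(n)Z_\varphi(n)$. For any two such functions $\varphi,\psi$, the function $N_\varphi Z_\psi-N_\psi Z_\varphi$ is bounded and holomorphic on $\{\operatorname{Re}t_j>0\text{ for all }j\}$. It vanishes at all positive integer vectors. By Blaschke's theorem, applied one variable at a time, it vanishes identically.

Now fix a real $t$. Take $\varphi(r)=\prod_jp_j(y_j-r_j)^{2t_j}$, and define $\psi$ in the same way from $y'$. By (F2), $N_\varphi(t)/Z_\varphi(t)$ and $N_\psi(t)/Z_\psi(t)$ are twice the variances under $\pi_{t,y}$ and $\pi_{t,y'}$. ∎

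**Lemma 11.** *Let $k=1$, and suppose that the support of $\pi$ has a non-isolated point. Then $\pi$ is conjugate: according to the noise type, $\theta$ is Gaussian, $e^\theta$ is gamma, or $\tau-\theta$ is exponential for some constant $\tau$.*

*Proof.* For Gaussian noise, $\log\int e^{y\theta-\theta^2/2}d\pi$ has constant second derivative in $y$. So $e^{-\theta^2/2}\pi$ is proportional to a Gaussian law. Since $\pi$ is finite, it is Gaussian too.

For the other types, let $\Psi(z,b)=\log\int e^{z\theta}\chi_b\,d\pi$ for $z>0$. By Lemma 10 and (11), $\partial_z^2\Psi$ does not depend on $b$. Thus $\Psi(\cdot,b)-\Psi(\cdot,b')$ is affine. By uniqueness of Laplace transforms, the normalized measures $\chi_b\pi$ are translates of one another.

For log-gamma noise, let $\mu(b)$ be the mean of $e^\theta$ under the normalized $\chi_b\pi$. The variance of $e^\theta$ is $-\mu'(b)$. Translating $\theta$ rescales $e^\theta$, so $-\mu'=\mu^2/\beta$ for a constant $\beta>0$. Hence $\mu=\beta/(b+b_0)$, and $\mathbb E\exp(-be^\theta)\propto(b+b_0)^{-\beta}$. Letting $b\downarrow0$ shows that $b_0>0$. So $e^\theta$ is gamma.

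For exponential noise, all truncations of $\pi$ are translates of one law whose support has maximum $0$. Let $F$ be its distribution function. If the maxima of the supports of two truncations differ by $h>0$, then
$$F(u-h)=F(-h)F(u)\quad\text{for }u\le0,\qquad F(-h)>0 .$$
Because the support of $\pi$ has a non-isolated point, such $h$ can be arbitrarily small. We get $F(-jh)=F(-h)^j$ for all $j\in\mathbb N$. By monotonicity, $-h^{-1}\log F(-h)$ equals $\lim_{u\to\infty}-u^{-1}\log F(-u)$, so it has the same value $\beta$ for all these $h$. Hence $F(-u)=e^{-\beta u}$ on a dense set of $u\ge0$, and so for all $u\ge0$. Every truncation therefore has density proportional to $e^{\beta\theta}$ up to its maximum. These maxima are bounded because $\pi$ is finite, which proves the claim. ∎

**Lemma 12.** *Let $k=2$. Suppose that both marginals of $\pi$ have densities and that $p_1$ is not Gaussian. Then $\theta_1$ and $\theta_2$ are either independent or affinely related.*

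*Proof.* Let $\tilde\pi\propto p_2(y_2-\theta_2)\pi$ and $\hat\pi\propto p_1(y_1-\theta_1)\tilde\pi$. These are posteriors. By Lemmas 7(c) and 11, their marginals are conjugate for almost every $(y_1,y_2)$ for which they are defined. Fix such a pair.

For $z_1>0$ and small $|z_2|$, let
$$\Psi(z,b)=\log\int e^{z\cdot\theta}\chi_b(\theta_1)\,d\tilde\pi .$$
The measure being integrated is proportional to some $\pi_{t,y}$, with $t$ depending only on $z$. Indeed, $t_1=z_1/\alpha_1$, while $t_2=1$ if $p_2$ is Gaussian and $t_2=1+z_2/\alpha_2$ otherwise. By Lemma 10, the second derivatives $\Psi_{11}$ and $\Psi_{22}$ in $z$ do not depend on $b$. Hence
$$\Psi(z,b)-\Psi(z,b')=\text{an affine function of }z+\rho z_1z_2 .$$
Convexity gives $|\rho|\le2\sqrt{\Psi_{11}\Psi_{22}}$. At $z=(n\alpha_1,0)$, Lemma 7(b) gives $\Psi_{11}\le\sigma_{x_1}^2/n$ and $\Psi_{22}\le\sigma_{x_2}^2$. So $\rho=0$, and the normalized measures $\chi_b\tilde\pi$ on $\mathbb R^2$ are translates of one another.

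These measures share the conditional law $Q(u)$ of $\theta_2$ given $\theta_1=u$. The first marginal of $\tilde\pi$ is conjugate, with support $J=\mathbb R$ or $J=(-\infty,\tau]$. Start from any $b$ in the first case, and from $b=\tau$ in the second. Varying $b'$ produces every leftward shift $h>0$ of the first marginal. So for every $h>0$ and almost every $u\in J$, the law $Q(u-h)$ is a translate of $Q(u)$ by an amount that depends only on $h$.

The mean of $Q(u)$ is locally integrable and has constant increments, so it is affine in $u$. By Fubini's theorem, the centered version of $Q(u)$ is almost everywhere constant. Thus $\xi=\theta_2-c\theta_1$ is independent of $\theta_1$ under $\tilde\pi$, for some $c$. This remains true under $\hat\pi$, which reweights only $\theta_1$.

We now work under $\hat\pi$, where $\theta_1$ is neither Gaussian nor constant. If $p_2$ is Gaussian, then so is $\theta_2=c\theta_1+\xi$, and Cramér's theorem gives $c=0$. Otherwise we can exchange the two examples. Then, for some $c'$,
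$$\theta_1-c'\theta_2=(1-cc')\theta_1-c'\xi\quad\text{is independent of}\quad\theta_2=c\theta_1+\xi .$$
The Darmois–Skitovich theorem gives $c(1-cc')=0$. Since $cc'$ is the squared correlation, $\hat\pi$ is a product measure or is carried by a line.

The density of $\hat\pi$ with respect to $\pi$ has product form and is positive exactly on a rectangle. So the same alternative holds for $\pi$ conditioned on that rectangle. The rectangles increase to $\mathbb R^2$ along a sequence with $y_1,y_2\to\infty$. One alternative occurs infinitely often, and it passes to the limit. ∎

**Completing the proof.** By (A2) and Lemma 11, every $f(x)$ has a conjugate law. For an example $x$ with non-Gaussian noise, let its block consist of all $x'$ such that $f(x')$ is an affine function of $f(x)$.

The three conjugate types are not affine images of one another, so all examples in a block have the same type. In the normalized coordinates, the affine relation has slope $1$ in the log-gamma case, as we see by comparing log-densities of the form $\beta\theta-b_0e^\theta$. It has positive slope in the exponential case, by comparing supports. Undoing the normalization gives the blocks of Section 3.2.

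Next take $x_1,\dots,x_k$ outside the block of $x$. By Lemma 12, each pair $(f(x),f(x_j))$ is independent, so it has a joint density. Under almost every posterior given labels at $x_1,\dots,x_k$, the pair still has a joint density and is label-free. By Lemma 12, it is still independent. So each further label at some $x_j$ is conditionally independent of $f(x)$.

By induction, $f(x)$ is independent of all labels at $x_1,\dots,x_k$. By the law of large numbers, it is independent of $(f(x_1),\dots,f(x_k))$. Each non-Gaussian block is thus independent of everything outside it, which gives mutual independence.

Finally, take finitely many examples with Gaussian noise, and let
$$\Psi(y)=\log\int e^{y\cdot\theta-|\theta|^2/2}\,d\pi .$$
Its Hessian is the posterior covariance after one label at each example, so the entries $\Psi_{jj}$ are constant. By convexity, every $\Psi_{ij}$ is bounded. It is also harmonic, because $\Delta\Psi$ is constant. By Liouville's theorem, $\Psi$ is quadratic. Hence $\pi$ is a finite measure with a log-quadratic density on an affine subspace, and so it is Gaussian. These examples form the Gaussian block. ∎

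### B.5 Proof of Theorem 6

If the supports are disjoint, one label identifies $P$. The uncertainty is then $1-|P|^2$, which is constant when the norms are equal.

Conversely, let $|\mathbb E[P\mid H_n]|^2=c_n$ almost surely for all $n\ge1$, and let $\mathcal S$ be the support of $P$. By martingale convergence, all vectors in $\mathcal S$ have squared norm $c=\lim c_n$.

Let $P'$ be an independent copy of $P$. Put $g_y=P_yP'_y$ and $Z=\sum_yg_y$, and let $q=g/Z$ when $Z>0$. By the Cauchy–Schwarz inequality, $Z\le c$, with equality exactly when $P=P'$. Bayes' rule gives
$$\mathbb E\Big[(Z-c_n)\prod_{\ell\le n}g_{y_\ell}\Big]=0$$
for every label sequence. Therefore, for every homogeneous polynomial $\Phi$ of degree $k\le n$,
$$\mathbb E[Z^{n+1}\Phi(q)]=c_n\,\mathbb E[Z^n\Phi(q)].$$
This includes $\Phi=1$. So $\mathbb E[Z^n\Phi(q)]/\mathbb E[Z^n]$ is the same for all $n\ge\max(k,1)$. By uniqueness in the Hausdorff moment problem, $\mathbb E[\Phi(q)\mid Z]$ is constant on $\{Z>0\}$. Hence $q$ and $Z$ are independent given $Z>0$.

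The support of $(Z,q)$ in $\{Z>0\}$ is thus a product set. By compactness, it equals the set of values attained by pairs in $\mathcal S^2$ with $Z>0$. This has two consequences.

1. If $P,P'\in\mathcal S$ have overlapping supports, the normalized vector $\sqrt{PP'}$ lies in $\mathcal S$. Indeed, their value of $q$ is also attained with $Z=c$.
2. If $Z$ attains a value $z\in(0,c)$, then for every $R\in\mathcal S$ there are $P,P'\in\mathcal S$ with $Z=z$ and $PP'\propto R^2$.

We claim that distinct $P,P'\in\mathcal S$ cannot have the same support. Suppose that they do, and let $T_y=\log(P'_y/P_y)$ on that support. Repeated use of the first consequence gives
$$\sum_yP_y^2e^{2tT_y}=c\Big(\sum_yP_ye^{tT_y}\Big)^2$$
for all dyadic $t\in[0,1]$, and then for all real $t$ by analyticity. Let $a>b$ be the two largest values of $T$. The term $e^{t(a+b)}$ has a positive coefficient on the right. It is absent on the left, since $(a+b)/2$ is not a value of $T$. This contradiction proves the claim.

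Now suppose that $Z$ attains some $z\in(0,c)$. Apply the second consequence to a vector $R\in\mathcal S$ with the largest number of non-zero entries. The supports of the resulting $P$ and $P'$ contain that of $R$, so all three are equal. By the claim, $P=P'$, and so $z=c$, a contradiction. Thus $Z$ takes only the values $0$ and $c$, and distinct vectors in $\mathcal S$ have disjoint supports. ∎
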